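# Copying Without a Pointer: A Tight Triple-Logarithmic Law for Attention in Sequential Fixed-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A state space model needs a linear number of bits to copy a string, while known transformers need about a logarithmic number per position. We determine the optimal cost when the positional encoding may be chosen freely and is not counted in the model size. In fixed-point arithmetic with left-to-right, saturating sums, the smallest transformer that copies all strings of length at most $N$, without intermediate tokens, has size (depth × width × precision) $\Theta(\log\log\log N)$. With $S$ additional bits of recurrent state, the answer is $\Theta(\log\log\log(N/(S+1)))$. The lower bound holds for every positional encoding, at any depth, and already for random strings. The matching construction uses saturation. We also give a construction that does not, and that works in exact arithmetic too. It has constant depth, width $O(\log\log N)$, and attention masks that depend only on distance.

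## 1 Introduction

Copying is the basic task on which transformers and recurrent models differ. Jelassi et al. (2024) proved that a generalized state space model (GSSM) needs $\Omega(N)$ bits of state to copy $N$ random tokens. They also showed that a transformer of width $O(\log N)$ succeeds by hashing $n$-grams. For this they designed a positional encoding, Hard-ALiBi, which greatly improved length generalization in their experiments. Later work has designed other encodings for the same task (Guo et al., 2026; Wen et al., 2026).

How far can the design of positional encodings go? Existing constructions form a hash or an address that identifies the next source token, and this takes about $\log N$ bits. The cost looks unavoidable. The distance from an output to its source is the length of the string, which a positional encoding does not know.

We show that the cost can be avoided, and find the true limit in a standard finite-precision model. Masks are free throughout and may depend on $N$, but not on the string or its length.

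First, we replace the windows of Hard-ALiBi by other fixed sets of distances. A constant-depth transformer then copies every string of length up to *doubly* exponential in its width (Theorem 2.3). No query is long enough to name its target.

Second, we allow masks that depend on both positions, and use the saturation of fixed-point sums. The length becomes *triply* exponential in the width, at constant depth and precision (Theorem 2.4).

Third, we prove that this is optimal whenever attention is accumulated from left to right in finite precision (Theorem 2.5). The bound covers hybrids of attention and recurrence. In saturating fixed-point arithmetic, the greatest length achievable with $S$ state bits and a transformer of sufficiently large size $w$ is therefore

$$(S+1)\cdot 2^{2^{2^{\Theta(w)}}}.$$

Counting memory cannot give the lower bound, since the cache already holds the whole input. The proof instead measures what it costs to be ready to start copying at any moment.

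## 2 Theory: The Cost of Copying

### 2.1 Setting

The alphabet has a fixed size $D\ge2$, on which constants may depend. Logarithms are in base 2.

**The copy task.** The prompt is $\langle\mathrm{BOS}\rangle,x_1,\dots,x_L,\langle\mathrm{COPY}\rangle$, in positions $0,\dots,L+1$. The model succeeds if its first $L$ greedily generated tokens are $x_1,\dots,x_L$. Thus position $L+a$ must predict $x_a$. A model *copies up to length $N$* if it succeeds on every string of every length $L\le N$.

**Transformers.** We use causal softmax attention, residual connections and ReLU MLPs with biases. The *width* bounds the residual dimension, the MLP dimension, and the sum of the head dimensions in a layer.

A *mask* is an attention bias $b_{t,j}\in\{0,-\infty\}$. It *shows* $j$ to $t$ if $b_{t,j}=0$. It is *relative* if it depends only on $t-j$. Each head has its own mask, and a head that is shown nothing returns zero.

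**Arithmetic.** For a precision $p\ge1$, let $B=2^p$, and let $\mathbb X_p$ consist of the multiples of $2^{-p}$ in $[-B,B]$. Every operation is rounded to the nearest element of $\mathbb X_p$, so overflow saturates at $\pm B$. Sums are taken from left to right, as in Li et al. (2024). A head subtracts the largest visible score, exponentiates, accumulates its numerator and denominator, and divides. The *size* of a transformer is its depth times its width times $p$.

**A general model.** The lower bound applies to a larger class.

**Definition 2.1.** An *$(S,w)$-model* processes positions in order. At position $t$ it has the current token, an $S$-bit state, and cache entries $z_0,\dots,z_{t-1}$. It performs a fixed number of *reads*. Each read chooses a query $q$, starts an accumulator $\alpha$ at a fixed value, and applies

$$\alpha\leftarrow u(\alpha,z_j,q,t,j)\qquad (j=0,\dots,t-1).$$

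The function $u$ is arbitrary and may differ between reads. The queries, the new state, the entry $z_t$ and the prediction are arbitrary functions of $t$, the token, the old state, and the results of the reads completed so far at $t$. One cache entry and all queries and accumulators of one position occupy at most $w\ge1$ bits in total.

**Remark 2.2.** A transformer of size $w$ is a $(0,O(w))$-model. Its cache entry holds the keys and values of all layers. Each head uses one read for the maximum and one for the two sums, adding the term $j=t$ locally. Since $u$ sees $t$ and $j$, every encoding that is a function of positions is covered, including arbitrary biases and rotations. The same holds for floating-point formats summed from left to right. Adding recurrent layers with $S$ state bits in total, in any order, gives an $(S,O(w))$-model.

### 2.2 Relative masks can copy inputs of doubly exponential length

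**Construction: colored delays.** Copying is a delay by $L$ positions. We write it as a constant number of delays, each drawn from a fixed set that serves as a mask. The sets are built from a paraboloid, following Behrend (1946). Each member of a set can be singled out by coloring the positions with only $\operatorname{polylog}N$ colors. The coloring depends on $L$, and each position needs to know only its own color.

**Theorem 2.3.** For every $N\ge16$, there is a transformer with relative masks, constant depth and width $O(\log\log N)$ that copies up to length $N$. It does so in $\mathbb X_p$ for some $p=O(\log\log N)$, and also in exact real arithmetic.

### 2.3 Saturating sums can copy inputs of triply exponential length

**Construction: relays and selectors.** We divide the string into $O(\log N)$ blocks of geometrically growing length. While the input is being read, its positions rebroadcast all the blocks periodically. After $\langle\mathrm{COPY}\rangle$, a position retrieves the latest broadcast that precedes the separator and carries a given label. Timing narrows the candidates to $O(\log\log N)$ blocks, so the label needs only $O(\log\log\log N)$ bits.

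The block must then be shifted into place. We interleave it with selector bits. A saturating sum detects whether a data bit and its selector are both on, which performs the shift at constant width.

**Theorem 2.4.** Let $p\ge1$, $S\ge0$ and $N\ge16(S+1)$. There is a masked transformer in $\mathbb X_p$, of constant depth and width $O(\log\log\log(N/(S+1)))$, that copies up to length $N$ when it also receives the output of a GSSM with at most $S$ state bits. For $S=0$, no GSSM is used.

### 2.4 Left-to-right attention cannot copy longer inputs

**Theorem 2.5.** Suppose that, for every $L\le N$, an $(S,w)$-model copies a uniformly random string of length $L$ with probability at least $1/2$. Then

$$N\le16(S+1)\,2^{g(2^g+1)},\qquad g=16w2^w.$$

The proof applies one entropy inequality twice. The first application shows that the accumulators cannot keep many blocks ready at once, so the cache must rebroadcast some of their contents. The second bounds how much the cache can rebroadcast.

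Theorems 2.4 and 2.5, with Remark 2.2, give the main result.

**Corollary 2.6.** Consider transformers in the arithmetic of Section 2.1, with any positional encoding and with recurrent layers holding at most $S$ bits. As $N/(S+1)\to\infty$, the least size that copies up to length $N$ is

$$\Theta\!\left(\log\log\log\frac N{S+1}\right).$$

The same holds if success is required only with probability $1/2$ on uniform strings of each length.

**Remark 2.7.** For fixed $w$, Theorem 2.5 gives $S+1=\Omega(N)$. The linear state bound for GSSMs therefore survives the addition of any fixed amount of left-to-right attention, even though that attention can read the entire input.

## 3 Related Work

The construction of Jelassi et al. (2024) copies strings without repeated $n$-grams. For uniform strings it has width $O(\log N)$ and precision $O(\log\log N)$. The closest upper bound we know is that of Guo et al. (2026). They copy all strings, and terminate, with two layers, width $O(\log N/\log\log N)$ and precision $O(\log\log N)$. Theorem 2.3 reduces that width exponentially, using more layers and more elaborate masks. Wen et al. (2026) obtain constant width with RoPE and weights of magnitude polynomial in $N$.

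Earlier impossibility results for copying restrict the positional information or the depth. Huang et al. (2025) treat local and periodic positional functions. Guo et al. (2026) treat eventually constant biases under left-to-right rounding. Wen et al. (2026) treat one layer with a shift-invariant encoding. Theorem 2.5 has neither restriction, and is tight.

Several ideas are borrowed. Lemma A.2 is a form of the convexity argument of Behrend (1946). Our colorings isolate induced matchings, as in Ruzsa and Szemerédi (1978) and Fischer et al. (2002). Such matchings were used for shared communication channels by Birk et al. (1993) and Alon et al. (2012). Li et al. (2024) used rounding and saturation to implement logic in transformers. Lemma B.1 is a version of the entropy argument for the optimality of harmonic broadcasting (Juhn and Tseng, 1997; Engebretsen and Sudan, 2002).

## 4 Discussion

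Copying does not require a query that identifies the source token. In left-to-right finite precision, the unavoidable cost comes from not knowing when the copy will begin, and it is triple-logarithmic.

These are results about representation. The constants are large, and we make no claim that training finds the constructions. The lower bound needs copying to start immediately, and does not cover exact or tree-shaped summation. We have not determined whether Theorem 2.3 is optimal among constructions that avoid saturation.

## References

- Alon, Moitra, Sudakov (2012). Nearly complete graphs decomposable into large induced matchings and their applications. STOC.
- Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. PNAS.
- Birk, Linial, Meshulam (1993). On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. IEEE Trans. Inf. Theory.
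- Engebretsen, Sudan (2002). Harmonic broadcasting is optimal. SODA.
- Fischer, Lehman, Newman, Raskhodnikova, Rubinfeld, Samorodnitsky (2002). Monotonicity testing over general poset domains. STOC.
- Guo, Huang, Yang, Li (2026). Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722.
- Huang et al. (2025). A formal framework for understanding length generalization in transformers. ICLR.
- Jelassi, Brandfonbrener, Kakade, Malach (2024). Repeat after me: Transformers are better than state space models at copying. ICML.
- Juhn, Tseng (1997). Harmonic broadcasting for video-on-demand service. IEEE Trans. Broadcasting.
- Li, Liu, Zhou, Ma (2024). Chain of thought empowers transformers to solve inherently serial problems. ICLR.
- Ruzsa, Szemerédi (1978). Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai.
- Wen, Zhang, Chen, Lyu (2026). Frontier language models struggle to copy: Text can be better viewed in 2D. arXiv:2607.16072.

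## A Proofs: Upper Bounds

By induction on the generated tokens, we may assume that earlier outputs are correct. In particular, each special token occurs once. We transport the $D$ indicator bits of a token separately and use them as the final logits. We therefore treat $x_a$ as a bit.

### A.1 Technical Lemmas

**Lemma A.1 (flags).** Suppose a coordinate is 1 at a single position $\mu$ and 0 elsewhere. For any Boolean function $f$, one head of dimension one in $\mathbb X_p$ returns $f(t,\mu)$ at positions $t\ge\mu$, and 0 at earlier positions. Its mask is relative if $f(t,j)$ depends only on $t-j$.

*Proof.* Show $j$ to $t$ exactly when $f(t,j)=1$. Give $\mu$ value 1 and score 0. Give other positions value 0 and score $-\tau$, where $e^{-\tau}$ rounds to zero; $\tau=B$ always suffices. If $\mu$ is visible, it has all the weight. Otherwise the numerator is zero. ∎

Write $\|y\|$ for the distance from $y$ to the nearest integer.

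**Lemma A.2 (delay sets).** Let $m\ge8$ be a power of two. There are sets $E_1,\dots,E_7$ of nonnegative integers with the following property. For every integer $0\le s<2^m$, there are $e_g\in E_g$ and real numbers $\xi_g$ such that

$$\Big|\sum_{g=1}^7e_g-s\Big|<m^{10},\qquad \|\xi_g(e-e_g)\|\ge\frac1{4m^3}\quad\text{for all }e\in E_g\setminus\{e_g\}.$$

*Proof.* Put $M=m^7$ and $Q=2m^3$. For $u\in\{0,\dots,m-1\}^m$, with Euclidean norm $|u|$, define

$$e(u)=|u|^2+\sum_{l=1}^m u_lM^l,\qquad \xi(u)=\sum_{l=0}^m v_lM^{-l-1},$$

where $v_0=M/Q$ and $v_l=(-2u_lM/Q)\bmod M$. Modulo 1, $\xi(u)M^l$ equals $v_l/M$ plus a number in $[0,1/M)$. Hence

$$\xi(u)\big(e(u')-e(u)\big)\equiv\frac{|u'|^2-|u|^2-2\langle u,u'-u\rangle}{Q}+\epsilon=\frac{|u'-u|^2}{Q}+\epsilon \pmod 1,$$

with $|\epsilon|\le(m^3+m^2)/M\le1/(4m^3)$. For $u'\ne u$, the main term lies in $[1/(2m^3),1/2)$. The distance to an integer is thus at least $1/(4m^3)$.

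Let $E_g=\{m^{g-1}e(u)\}_u$. Write $s=\sum_{l=0}^m s_lM^l$ in base $M$. For $l\ge1$, write $s_l=\sum_{g=1}^7u^{(g)}_lm^{g-1}$ in base $m$. Take $e_g=m^{g-1}e(u^{(g)})$ and $\xi_g=\xi(u^{(g)})/m^{g-1}$. Then

$$\sum_g e_g-s=\sum_g m^{g-1}|u^{(g)}|^2-s_0,$$

which has absolute value below $m^{10}$. ∎

### A.2 Proof of Theorem 2.3

Let $m=O(\log N)$ be a power of two exceeding both $\log N+2$ and a sufficiently large constant. Put $R=2m^2$, $P=32m^3$ and $\tau=8m$. A *register* is a coordinate holding a nonnegative integer bounded by $m^{O(1)}$. We first work in $\mathbb X_p$, with $p=C\log m$ for a large constant $C$. Then $e^{-\tau}$ rounds to zero.

**Three operations.** We use each of the following a constant number of times.

*Distance.* Given a marked position $\mu$, compute any register-valued function of $t-\mu$. Lemma A.1 does this bit by bit, with $O(\log m)$ heads.

*Selection.* Use integer keys and queries of constant dimension, and multiply the scores by $\tau$. The weights are 1 on the visible maximizers and 0 elsewhere. If there are at most $m$ maximizers and their mean value is an integer, the head returns that mean exactly.

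In every case, values in $[0,K]$ with $K\ge1$ give an output $o\in[0,K]$. We zero the output wherever it is not specified below, by applying $\mathrm{ReLU}(o-K(1-f))$ with a distance flag $f$. The transported bits need no such treatment until the end, since they never enter keys or queries.

Selection can require a given *tag* $h^*$ and, subject to this, choose the *color* in $\mathbb Z_P$ nearest to $c^*$. Let $\phi(c)$ be $P^3(\cos(2\pi c/P),\sin(2\pi c/P))$, rounded to integers. Use the key $(2h,-h^2,\phi(c))$ and the query $(10P^6h^*,10P^6,\phi(c^*))$. A wrong tag loses at least $10P^6$, which outweighs any last two coordinates in $[-P^3,P^3]$. Distinct circular distances give color scores at least $8P^4$ apart before rounding, and rounding changes each by at most $2P^3$.

*Table.* Compute any register-valued function $F$ of a constant number of registers. Pack the arguments into an integer $y<K_1$, where $K_1=m^{O(1)}$ is large enough for all our uses. By a distance operation from BOS, position $j$ holds the tag $j'=\min(j,K_1)$ and the value $F(j')$. Every position $t\ge K_1$ can then select the tag $y$.

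Keys and queries are produced by distance operations when they depend on a single distance, and by table operations otherwise.

**The first outputs.** Let $K_2=\max(K_1,4Rm^{10})$. When $a=t-L\le K_2$, position $t$ computes $a$ from its distance to COPY and selects it among the tags $\min(j,K_2+1)$. A distance flag chooses this answer at the end. We may now assume $K_2<a\le L$, so tables are available at all positions after $L$.

**Rows and scales.** Position $t$ lies in *row* $\lfloor t/R\rfloor$ and *lane* $t\bmod R$. Let $\Lambda=\lfloor L/R\rfloor+1$. The flags $R\mid t$ and $1\le t-L\le R$ together mark position $R\Lambda$, so distances from it are available.

A position in row $\Lambda$ can compute any register-valued function of $\Lambda$ and its lane, since both are functions of its distance from BOS. Later positions can select any lane of this row, with tag zero reserved for the other rows. They can thus obtain any register $F(\Lambda,r)$ for an index $r<m$ of their choice.

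A *scale* is an integer $r<m$ with $2^r\ge m^{10}$. Row $A$ has scale $r$ if $2^{r+2}\le A<2^{r+3}$. Every remaining source token lies in such a row. For each scale that occurs among these rows, choose $e_0$ with

$$e_0\equiv r\pmod{2^r},\qquad 2^r\le\Lambda-e_0<2^{r+1}.$$

Apply Lemma A.2 to $s=\Lambda-e_0-m^{10}$. This gives $e_g$ and $\xi_g$ for $1\le g\le7$, with

$$0<\delta:=\Lambda-(e_0+\dots+e_7)<2m^{10}.$$

All these numbers depend only on $(\Lambda,r)$. For scales with $2^{r+2}\ge\Lambda$, set them to zero.

We delay each source row $A$ of scale $r$ successively by $e_0,\dots,e_7$ rows. After every step it lies in a row $\Lambda+I$ with $A-2^{r+1}<I<A$. It therefore lies in *zone $r$*, defined by $2^{r+1}\le I<2^{r+3}$. Zones of equal parity are disjoint. We use two copies of the construction, one for each parity, so a position has at most one zone in each copy. It learns that zone from its distance to $R\Lambda$.

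**The first delay.** Show the distances $Re$ for which $e\equiv r'\pmod{2^{r'}}$ for some scale $r'$. A position in a row $A'$ of scale $r'$ has tag $(r',A'\bmod m)$, encoded as a positive integer, and color $\lfloor8A'/2^{r'}\rfloor$. Other positions have tag zero. A reader in row $T=\Lambda+I$ of zone $r$ requests

$$\text{tag }(r,(T-r)\bmod m),\qquad\text{color }\lfloor8I/2^r\rfloor+\lfloor8(\Lambda-e_0)/2^r\rfloor.$$

Suppose $A=T-e_0$ has scale $r$. It is visible, has the right tag, and has color within 1 of the request.

Any visible row $T-e$ with that tag has $e\equiv r\pmod m$. Since $m\mid2^{r'}$ and $r'<m$ for every scale, this forces $e\equiv r\pmod{2^r}$. The color of any other such row therefore differs from that of $A$ by a nonzero multiple of 8. All these colors are below $P/2$. So the reader selects its own lane in row $A$.

**Computing colors.** Fix $g\in\{1,\dots,7\}$. We give row $\Lambda+I$ of zone $r$ a color $c(I)$ within circular distance 1 of $P\xi_gI$.

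Index the $R$ lanes as $\lambda(r,b,\beta)$, with $0\le r,b<m$ and $\beta\in\{0,1\}$. Let $\theta_b$ be the integer nearest to $mP\operatorname{frac}(\xi_g2^b)$. In row $\Lambda$, lane $\lambda(r,b,\beta)$ holds tag $r+1$ and value $m\beta\theta_b$. Other rows have tag zero.

For $I\ge1$, show the distance $RI-\lambda(r,b,\beta)$ exactly when the binary digit $I_b$ equals $\beta$. This is well defined, because the distance determines $I$ and the lane. The first position of row $\Lambda+I$ requests tag $r+1$. It finds exactly $m$ matches, with mean $\sum_bI_b\theta_b$. Dividing by $m$ gives $P\xi_gI$ modulo $P$, with error at most $1/2$. A table rounds and reduces this to $c(I)$. The rest of the row obtains $c(I)$ by selecting lane zero among the distances below $R$.

**The next seven delays.** In step $g$, show the distances $RE_g$. Keys carry their zone as the tag, or zero if they have none, and the color $c$. A reader requests its own zone and the color $c(I)-\operatorname{round}(P\xi_ge_g)$.

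For a row of that zone at distance $e$ rows, the color differs from the request by $P\xi_g(e_g-e)$ modulo $P$, up to an error of $5/2$. The intended row is thus at circular distance at most $5/2$. By Lemma A.2, every other row is at distance at least $P/(4m^3)-5/2=11/2$. The intended row is selected.

**The last delay.** The bit $x_a$ now sits at position $t-\eta$, where $t=L+a$ and

$$\eta=(L\bmod R)-R+R\delta\in[0,2Rm^{10}).$$

Position $t$ finds the scale from $t-L$ and reads $\delta$ from row $\Lambda$. It computes $L\bmod R$ from $t\bmod R$ and $(t-L)\bmod R$. It then selects $t-\eta$ by its residue modulo $2Rm^{10}$, among the distances below $2Rm^{10}$. Flags choose the copy of the correct parity. This proves the theorem in $\mathbb X_p$, with constant depth and width $O(\log m)$.

**Exact arithmetic.** All weights and activations are $m^{O(1)}$. Consider any head output specified above, and suppose that its query, the keys, and the intended values have error at most $\epsilon$. The scores change by at most $\epsilon m^{O(1)}$. When this is small, the intended maximizers have equal weights up to a factor $1\pm\epsilon m^{O(1)}$. The other positions have total weight $O(Ne^{-\tau/2})$. The output error is therefore at most $(\epsilon+Ne^{-\tau/2})m^{O(1)}$. MLPs multiply errors by $m^{O(1)}$. After constantly many layers the error is $2^{-\Omega(m)}<1/4$, so the predicted token is unchanged. ∎

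### A.3 Proof of Theorem 2.4

Masks are now arbitrary. By Lemma A.1, one head supplies any bit that is a function of $t$. One head also supplies, at positions $t>L$, any bit that is a function of $(t,L)$. We call these bits *flags*. Logic on a constant number of bits is computed exactly by a constant number of ReLU layers.

**Scales.** A GSSM with $O(4^{r_0})$ bits can queue the symbols $x_a$ with $a<32\cdot4^{r_0}$ and release one per step, starting at COPY. Take the largest $r_0\ge0$ for which it fits in $S$ bits. If there is none, set $r_0=0$ and read $x_1,\dots,x_{31}$ with 31 dedicated heads, chosen by flags. In both cases $4^{r_0}=\Omega(S+1)$.

For a scale $r\ge r_0$, put $n=4^r$ and $R=2^r$. The indices of scale $r$ are those with $32n\le a<128n$. The number of scales needed is $G=O(\log(N/(S+1)))$, and we may assume $G\ge1$.

We use a separate copy of the construction for each *piece* $k\in\{32,\dots,127\}$ and each *class* $r\bmod4$. Fix both. At scale $r$, the piece is the matrix

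$$y_{i,l}=x_{kn+iR+l}\qquad(0\le i,l<R),$$

with entries beyond $x_L$ defined to be zero. Matrix indices are taken modulo $R$.

**Frames.** A *frame* of scale $r$ is an interval of length $4n$ starting at a multiple of $4n$. It consists of $R$ consecutive rows. Each row has four consecutive parts of $R$ lanes. A frame *holds* $(y,e)$, where $0\le e<R$, if a designated coordinate at row $i$ and lane $l$ equals, in the four parts,

$$y_{i,l},\qquad \mathbf 1[l=e],\qquad -y_{i,l},\qquad-\mathbf 1[l=e].$$

**Lemma A.3 (selection by saturation).** Fix $2\le g\le32$, $\gamma\in\{0,1\}$, and functions $i(t,r)$ and $l(t,r)$. Suppose that, for each scale $r$ in the class, a frame $\Phi_r\subset(L+n,L+128n)$ holds a pair $(y,e)$ with $y$ binary. Suppose the designated coordinate is zero outside these frames. Then one head and an MLP give the bit

$$y_{\,i(t,r)+e,\;l(t,r)+\gamma e}$$

to every position $t<L+128n$ that lies $g$ frames after $\Phi_r$.

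*Proof.* All scores are zero. The value is $B/2$ at BOS, and $B/2$ times the designated coordinate elsewhere.

The mask shows BOS. For each scale $r'$ in the class, it also considers the frame of that scale lying $g$ frames before the one containing $t$, if it exists. For each $0\le e'<2^{r'}$, it shows four positions in row $i(t,r')+e'$ of that frame:

- lane $l(t,r')+\gamma e'$ of the first and third parts;
- lane $e'$ of the second and fourth parts.

This mask does not depend on $L$.

For $r'>r$, the positions shown are more than $4\cdot256n$ before $t$, so they precede $L$. For $r'<r$, they are fewer than $33\cdot4n/256<n$ before $t$, so they lie between the end of $\Phi_r$ and $L+128n$. In both cases their designated coordinate is zero.

Measure the numerator in units of $B/2$. It starts at 1 and saturates at 2. Each row of $\Phi_r$ adds $d,h,-d,-h$ in this order, where $d$ is a data bit and $h=\mathbf 1[e'=e]$. The sum is unchanged unless $d=h=1$. In that case it goes $1\to2\to2\to1\to0$.

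Exactly one row has $h=1$, and its $d$ is the requested bit. The denominator lies in $[1,B]$. So the output $o$ is zero if the requested bit is 1, and at least $1/2$ otherwise. Return $\mathrm{ReLU}(1-2o)$. ∎

**Filling the first frame.** Let $F_r$ be the first frame of scale $r$ that starts after $L+n$. Its positions satisfy $n<t-L<9n$. For any position $t$, let $\iota_r(t)=iR+l$, where $i$ and $l$ are its row and lane at scale $r$. We show how each $t\in F_r$ obtains $x_{kn+\iota_r(t)}$, when this index is at most $L$. Otherwise a flag sets the result to zero.

Put $A=\lceil\log_4(2G+140)\rceil$. The *label* of scale $r$ is $r\bmod A$, written with $O(\log A)$ flags. A head can compare a key label with a query label. Include each bit and its complement, so that every disagreement contributes $-B$ to the score and all other terms are zero. The score is then 0 for equal labels and $-B$ otherwise. If an equal label is visible, the weights are exactly 1 and 0.

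Call a scale *high at $t$* if $n<t<(2G+140)n$, and *low at $t$* if $t\ge(2G+140)n$. For $t\in F_r$, scale $r$ is one or the other. We use a head for each case and choose between them by a flag.

*High scales.* At most $A$ consecutive scales are high at $t$, so their labels differ. For each of them, show position $k4^{r'}+\iota_{r'}(t)$ if it is at most $t$. Its key is the label of its own scale $r'$. Requesting the label of $r$ returns the required bit.

*Low scales.* Group positions into pairs $\{2u,2u+1\}$. This pair is a *relay* for the scale $r'=r_0+(u\bmod G)$ and the index $\iota=\lfloor u/G\rfloor\bmod4^{r'}$. Its key is the label of $r'$. Both positions read position $k4^{r'}+\iota$, if it is not in their future, through a mask that shows only that position. A relay position $j\le L$ has value $B$ if it read a 1 and $-B$ otherwise. Positions after $L$ have value zero.

For each scale $r'$ that is low at $t$, show the last relay for $(r',\iota_{r'}(t))$ that ends at or before $t-9\cdot4^{r'}$. Such relays recur every $2G4^{r'}$ positions, so this one lies in

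$$\big[\,t-(2G+9)4^{r'},\;t-9\cdot4^{r'}\,\big].$$

Let $t\in F_r$ request the label of $r$. The relay shown for $r$ lies after $128n$ and no later than $L$, so it carries the required bit. Shown relays with $r'\ge r+A$ lie earlier. Those with $r'\le r-A$ lie after $t-n>L$ and have value zero.

The last two nonzero terms of the numerator are therefore both $B$ or both $-B$. They saturate it at that value, whatever preceded them. The denominator is at most $B$, so clipping the output to $[0,1]$ recovers the bit.

**Shifting the piece.** Write $(-L)\bmod n=s_1R+s_0$ in base $R$. Flags supply the signs and selector bits, and zero the coordinate outside the frames. Thus $F_r$ holds $(y,s_0)$.

Let $F'_r$ be the frame two after $F_r$. It lies before $L+17n$. Its positions apply Lemma A.3 with $g=2$, $\gamma=1$, and their own row and lane. They obtain

$$y'_{i,l}=y_{i+s_0,\,l+s_0}.$$

Using flags again, let $F'_r$ hold $(y',(s_1-s_0)\bmod R)$ in a new coordinate.

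Finally, let $t=L+a$ with $kn\le a<(k+1)n$, and write $t\bmod n=iR+l$. The matrix index of $a$ is $(i+s_1+\kappa,\;l+s_0)$, where $\kappa\in\{0,1\}$ is the carry from $l+s_0$. Position $t$ lies $g$ frames after $F'_r$ for some $2\le g\le32$. Lemma A.3, with $\gamma=0$, row $i+\kappa$ and lane $l$, returns

$$y'_{i+\kappa+s_1-s_0,\;l}=y_{i+s_1+\kappa,\;l+s_0}=x_a.$$

We use one head for each pair $(g,\kappa)$. Flags choose the correct head, piece and class.

The depth is constant. Apart from the labels, so is the width. The labels add $O(\log A)=O(\log\log\log(N/(S+1)))$. ∎

## B Proofs: Lower Bound

A *dyadic interval* has the form $(u2^i,(u+1)2^i]$. We first bound how much a stream can reveal in all of its windows at several lengths.

**Lemma B.1.** Let $J$ be a dyadic interval, and let each random variable $Y_t$, $t\in J$, take at most $2^c$ values. Let $n_1<\dots<n_K\le|J|$ be powers of two, and let $V_0,\dots,V_K$ be finite random variables. Then

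$$\sum_{k=1}^K\frac1{n_k}\operatorname*{avg}_{|W|=n_k} I(V_k;Y_W\mid V_0,\dots,V_{k-1})\le c,$$

where $W$ ranges over the dyadic subintervals of $J$ and $Y_W=(Y_t)_{t\in W}$.

*Proof.* Define

$$a_k=\frac1{|J|}\sum_{|W|=n_k}H(Y_W\mid V_{<k}),\qquad b_k=\frac1{|J|}\sum_{|W|=n_k}H(Y_W\mid V_{\le k}).$$

The $k$-th summand is $a_k-b_k$. Subadditivity gives $a_1\le c$ and $a_{k+1}\le b_k$. Since $b_K\ge0$, the sum is at most $c$. ∎

**Proof of Theorem 2.5.** Put $\nu=\lfloor\log N\rfloor$ and $c=w2^w$, so that $g=16c$. Run the model on BOS followed by independent uniform symbols $x_1,\dots,x_{2^\nu}$, with no COPY token. Let $z_t$ and $s_t$ be the cache entries and states of this reference run. A copy prompt for $x_1,\dots,x_L$ produces the same run through position $L$. Write

$$X_i=(x_a)_{2^{i-1}<a\le2^i},\qquad X_{\le i}=(x_a)_{a\le2^i},\qquad J^*=(2^{\nu-1},2^\nu].$$

*Step 1: every window reveals a prefix.* Fix a dyadic interval $J=(j_0,j_0+2^r]\subseteq J^*$, and let $z_J=(z_t)_{t\in J}$. For $t\in J$, let $Y_t$ list the accumulator values after processing $z_0,\dots,z_{j_0}$, for every read at position $t$ and every possible query. This list has at most $c$ bits.

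Let $W=(L,L+2^i]\subseteq J$ be dyadic, with $i\ge1$. The triple $(s_L,z_J,Y_W)$ determines the first $2^i$ outputs on the copy prompt of length $L$. To see this, simulate the positions of $W$ in order. For each read, look up the accumulator for its query in $Y_t$. Continue it through $z_{j_0+1},\dots,z_L$, and then through the entries already simulated.

Since $2^i\le L\le N$, these outputs include $X_i$ with probability at least $1/2$. Fano's inequality and $H(s_L)\le S$ give

$$H(X_i\mid z_J,Y_W)\le S+1+2^{i-2}\log D.$$

Also $H(X_i\mid X_{\le i-1})=2^{i-1}\log D$. Set $r_0=\lceil\log(S+1)\rceil+2$. For $i>r_0$ we have $S+1\le2^{i-3}$, so

$$I(X_i;z_J,Y_W\mid X_{\le i-1})\ge2^{i-3}.\tag{1}$$

*Step 2: the cache must carry part of it.* Let $r_k=r_0+kg$ and $K=\lfloor(\nu-1-r_0)/g\rfloor$. For $1\le k\le K$, take any dyadic $J\subseteq J^*$ of length $2^{r_k}$. Split (1) by the chain rule, divide by $2^i$, average over $W$, and sum over $r_{k-1}<i\le r_k$. This gives

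$$\sum_i2^{-i}I(X_i;z_J\mid X_{\le i-1})+\sum_i2^{-i}\operatorname*{avg}_{|W|=2^i}I(X_i;Y_W\mid z_J,X_{\le i-1})\ge\frac g8=2c.$$

By Lemma B.1 with $V_0=(z_J,X_{\le r_{k-1}})$, the second sum is at most $c$. The first is therefore at least $c$. Let $U_k=(X_i)_{r_{k-1}<i\le r_k}$. Using $2^{-i}\le2^{-r_{k-1}}$ and the chain rule,

$$I(U_k;z_J\mid X_{\le r_{k-1}})\ge c\,2^{r_{k-1}}=c\,2^{-g}|J|.\tag{2}$$

*Step 3: the cache cannot do so for many groups.* If $K\ge1$, apply Lemma B.1 to the stream $(z_t)_{t\in J^*}$, with $V_0=X_{\le r_0}$, $V_k=U_k$ and $n_k=2^{r_k}$. By (2),

$$Kc\,2^{-g}\le w\le c.$$

Thus $K\le2^g$, which also holds trivially if $K<1$. It follows that $\nu\le r_0+g(2^g+1)$. Since $N<2^{\nu+1}$ and $2^{r_0}\le8(S+1)$,

$$N\le16(S+1)\,2^{g(2^g+1)}.\qquad∎$$
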